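\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cA}{\mathcal A}

\title{A Sample-Inflated Stochastic Lanczos Quadrature Method that Decouples Accuracy from Matrix Size in Sparse Log-Determinant Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $J$ be an $n\times n$ symmetric matrix with $N$ stored entries and known spectral bounds $I\preceq J\preceq\kappa I$. Deflated stochastic Lanczos quadrature estimates $\log\det J$ to relative error $\eps$ at a cost of about $\sqrt\kappa\,N/\eps$, and a factor $1/\eps$ is unavoidable for methods that see a general matrix only through matrix-vector products. We show that this factor can be removed when the entries are available. We propose a sample-inflated stochastic Lanczos quadrature method, termed ISLQ, whose cost in exact arithmetic is $\sqrt\kappa\,(N+\Delta/\eps^2)$ up to logarithmic factors. Here $\Delta$ is at most the largest number of entries in a row and at most $1+\sqrt N$, so the cost never exceeds $\sqrt\kappa\,(N+\eps^{-4})$ up to such factors. When the rows have comparable lengths, relative error $n^{-1/2}$ costs as much as polylogarithmically many Lanczos runs, for every spectrum. The method probes direct sums of many rescaled principal submatrices and cancels the sampling bias by extrapolating in the sampling rate.

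For a matrix given by an entry oracle, with effective dimension $d=\tr(I-J^{-1})\ge1$, the same estimator reads about $d(n+\eps^{-2})$ entries and depends only logarithmically on $\kappa$. We prove that this count is optimal up to logarithmic factors when $n^{-1/2}\le\eps\le1/(\sqrt d\log n)$.
\end{abstract}
\textbf{Keywords:} Log-determinant, trace estimation, Lanczos quadrature, sparse matrices, leverage scores, extrapolation.

\section{Introduction}

The log-determinant of a large symmetric positive definite (SPD) matrix enters the likelihood of Gaussian processes and Gaussian Markov random fields \cite{RH}, and it measures the information gain in linear Bayesian inverse problems. If $\alpha I\preceq Q\preceq\kappa\alpha I$ and $J=Q/\alpha$, then
\[
\log\det Q=n\log\alpha+F,\qquad F=\tr\log J\ge0 .
\]
As in \cite{MTK}, we measure the error of an estimate relative to $F$. We ask how much time is needed to reach relative error $\eps$ when $Q$ has $N$ stored entries.

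Stochastic Lanczos quadrature (SLQ) \cite{UCS,CK} and its Chebyshev and Taylor counterparts \cite{HMS,BDKKZ} average $\mathcal O(\eps^{-2})$ quadratic forms in $\log J$. With Lanczos, each form takes about $\sqrt\kappa$ products with $J$. Hutch++ \cite{MMMW} lowers the number of forms to $\mathcal O(\eps^{-1})$ by deflation. Later work makes the deflation cheaper by building it from the matrix itself, through block Krylov spaces \cite{CH} or Nystr\"om approximations \cite{PK,CT}. The range-deflated method DSLQ of Mbingui, Tambue and Karambal \cite{MTK} shows that one block product with the shifted matrix $J-I$ retains the Hutch++ rate. In all these methods, the worst-case cost contains the product of $N$ and $1/\eps$. For general matrices this is inherent in the use of matrix-vector products: since $s^{-1}\log\det(I+sA)\to\tr A$ as $s\to0$, the $\Omega(1/\eps)$ lower bound for trace estimation \cite{MMMW,WZZ} applies.

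A sparse matrix, however, is stored entry by entry. Entry access has been used to speed up the linear solves inside spectral sum estimators \cite{MNSUW,DMY}, with bounds in which a power of $1/\eps$ still multiplies the input size. Random principal submatrices approximate eigenvalues to additive error \cite{BDDMR,MWW}, and sampling by ridge leverage scores gives spectral approximations \cite{AM,MM,RCCR}. The obstacle to using a small sample for the log-determinant is its bias, which averaging does not reduce. Determinant-preserving sparsifiers of Laplacians \cite{DPPR} use samples polynomially larger than spectral sparsifiers, and the sketches of \cite{DLDM} reduce a related bias at a rate polynomial in the sketch size.

In this paper we keep the shifted matrix $A=J-I$ of \cite{MTK}, but we reverse the way it is used. A single probe is inaccurate when only a few eigenvalues contribute to $F$. Deflation removes those eigenvalues. We replicate them instead, by forming a direct sum of many small random principal submatrices of $A$. This inflated matrix has so many contributing eigenvalues that a few probes suffice, and yet it has few entries. Writing $\tO$ for bounds that omit powers of $\log(n\kappa/\eps)$, our contributions are as follows.
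\begin{enumerate}
\item[(i)] We show that the expected log-determinant of a suitably sampled principal submatrix is, up to an exponentially small error, a polynomial of logarithmic degree in a sampling parameter. An alternating sum with weights $\pm1$ and $\pm2$ then cancels the bias, with only polylogarithmic oversampling (Theorem~\ref{thm:sampling}).
\item[(ii)] Given the entries of $J$ and the bound $\kappa$, we estimate $F$ to relative error $\eps$ with
\[
\tO\bigl(\sqrt\kappa\,(N+\Delta/\eps^2)\bigr)\le\tO\bigl(\sqrt\kappa\,(N+\eps^{-4})\bigr)
\]
exact arithmetic operations, where $\Delta$ is a weighted average row length (Theorem~\ref{thm:main}). To our knowledge, this is the first bound for the problem in which no power of $1/\eps$ multiplies $N$. If every row has $\mathcal O(N/n)$ entries, it improves the bound $\tO(\sqrt\kappa N/\eps)$ of DSLQ by the factor $\min\{1/\eps,n\eps\}$, up to logarithms. If $A$ is diagonally dominant, the factor $\sqrt\kappa$ disappears (Corollary~\ref{cor:sdd}).
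\item[(iii)] For a matrix given by an entry oracle, such as a kernel matrix, we show that $\tO((1+d)(n+\eps^{-2}))$ entries suffice, where $d=\tr(AJ^{-1})$. We prove a matching lower bound for $d\ge1$ and $n^{-1/2}\le\eps\le1/(\sqrt d\log n)$ (Theorems~\ref{thm:oracle} and~\ref{thm:lower}).
\end{enumerate}

Several ingredients have precedents. Combining estimates at different sample sizes is the idea of Richardson extrapolation and the jackknife, and Koltchinskii \cite{Kol} applies it to trace functionals of Gaussian covariances. The polynomial dependence of expected traces on a small parameter is central to the work of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}. Refining leverage scores by repeated sampling appears in \cite{CLMMPS,MM,RCCR}. Our version of this refinement needs neither a factor of $A$ nor a dense factorization of the sample.

Section~\ref{sec:method} describes ISLQ. Section~\ref{sec:analysis} analyzes its error and cost. Section~\ref{sec:oracle} treats entry oracles and lower bounds, and Section~\ref{sec:conclusion} concludes.

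\section{Log-determinant estimation using sample-inflated stochastic Lanczos quadrature (ISLQ)}
\label{sec:method}

\subsection{Setting and Lanczos quadrature}

Let $A=J-I\ne0$ satisfy $0\preceq A\preceq(\kappa-1)I$, where $\kappa\ge2$ is known, and let $0<\eps\le1/2$. The positions of the stored entries form a symmetric set $\mathcal E$ that contains the diagonal, and $N=|\mathcal E|$. Arithmetic operations, comparisons, elementary functions and random bits have unit cost, and arithmetic is exact. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

The ridge leverage scores, the effective dimension and the effective row length are
\begin{equation}
\ell_i=(AJ^{-1})_{ii}\in[0,1),\qquad d=\sum_{i=1}^n\ell_i,\qquad
\Delta=1+\frac1d\sum_{(i,j)\in\mathcal E,\ i\ne j}\ell_i\ell_j .
\end{equation}
The algorithm is not given any of them. Let $s_{\max}$ be the largest number of stored entries in a row. The last sum is at most $(s_{\max}-1)d$, at most $d^2$, and at most $N$. Hence
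\begin{equation}\label{eq:Delta}
\Delta\le\Delta_*:=\min\{s_{\max},\ 1+d,\ 1+\sqrt N\}.
\end{equation}
For $x\ge0$ we have $\frac x{1+x}\le\log(1+x)\le(1+\log(1+x))\frac x{1+x}$, and so
\begin{equation}\label{eq:dF}
d\le F\le(1+\log\kappa)\,d .
\end{equation}

We fix
\[
q=\lceil C_0\log(n\kappa/\eps)\rceil,\qquad \tau=\frac1{600\,q},
\]
where $C_0$ is a large absolute constant. The notation $\tO$ omits powers of $q$. We call a quantity \emph{negligible} if it is at most $2^{-q}(qn\kappa/\eps)^{c}$ with an absolute constant $c$ that does not depend on $C_0$. By increasing $C_0$, each negligible quantity below can be made smaller than any fixed power of $\eps/(qn\kappa)$.

For a positive semidefinite (PSD) matrix $H$ and a vector $z$, we write $\mathcal I(H,z)$ for the Gauss--Lanczos approximation of $z^\top\log(I+H)z$ after $\mathcal O(q\sqrt\kappa)$ steps; see Lemma~\ref{lem:quad}.

\subsection{Random principal submatrices and extrapolation}

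A vector $u\in(0,\infty)^n$ is \emph{admissible} if $u_i\ge\ell_i$ for all $i$. Call an index \emph{light} if $u_i<\tau$. For a parameter $t\in[0,\tau]$, set
\begin{equation}\label{eq:prob}
p_i=\begin{cases}u_i/(u_i+t),&\text{if $i$ is light},\\ 1,&\text{otherwise}.\end{cases}
\end{equation}
The set of light indices does not depend on $t$, and $p_i\le u_i/t$ for all $i$ when $t>0$. Draw independent Bernoulli variables $\xi_i$ with means $p_i$. Put $w_i=\xi_i/p_i$ and $S=\{i:\xi_i=1\}$. The \emph{sample} and its log-determinant are
\[
A_w=\bigl(\sqrt{w_iw_j}\,A_{ij}\bigr)_{i,j\in S},\qquad F_w=\log\det(I+A_w).
\]
At $t=0$ the sample is $A$ itself. For $t>0$ it is smaller, and $F_w$ is biased. The form of \eqref{eq:prob} makes every moment of $w_i$ a polynomial in $t$. We extrapolate to $t=0$ using the nodes and weights
\begin{equation}\label{eq:nodes}
t_j=\tau\sin^2\frac{j\pi}{2q},\qquad
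\gamma_j=\begin{cases}2(-1)^{j-1},&1\le j<q,\\ (-1)^{q-1},&j=q.\end{cases}
\end{equation}
All the nodes $t_1,\dots,t_q$ lie in $[\tau/q^2,\tau]$.

\subsection{The inflated matrix}

We need many samples and cannot afford a pass over $A$ for each one. We therefore couple them by affine hash functions \cite{CW}, which allow the samples containing a given entry to be listed directly.

Let $R=2^b$, and index the samples by $x\in\mathbb F_2^b$. For each $i\le n$ and $k\ge1$, let $h_{ik}:\mathbb F_2^b\to\{0,1\}$ be an independent, uniformly random affine function. Define
\begin{equation}\label{eq:hash}
U_i(x)=\sum_{k\ge1}2^{-k}h_{ik}(x),\qquad \xi_i(x)=\mathbf 1\{U_i(x)<p_i\},\qquad w_i(x)=\xi_i(x)/p_i .
\end{equation}
The \emph{inflated matrix} is
\[
\cA(u,t,R)=\bigoplus_{x\in\mathbb F_2^b}A_{w(x)} .
\]
Its rows are indexed by the pairs $(i,x)$ with $\xi_i(x)=1$. We call such a row a \emph{copy} of $i$.

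\subsection{Computing the scores}

To keep the inflated matrix sparse, $u$ must be close to $\ell$. For a threshold $\theta$ that starts at $1$ and is repeatedly halved, we maintain
\begin{equation}\label{eq:inv}
\max\{\ell_i,\theta\}\le u_i\le\max\{7\ell_i,\theta\}\qquad(1\le i\le n).
\end{equation}
A \emph{refinement step} draws $q$ independent matrices $\cA(u,\tau,1/\theta)$. For each $i$ with $u_i=\theta$, it selects a copy $a$ of $i$ in one of these matrices, say $\cA$, and fails if there is none. It then applies the diagonal estimator of \cite{BKS}:
\begin{equation}\label{eq:diag}
\widehat\ell_i=\frac{p_i}{K}\sum_{k=1}^{K}z^{(k)}_a\,\bigl[z^{(k)}-(I+\cA)^{-1}z^{(k)}\bigr]_a,\qquad K=\lceil800q/\tau^2\rceil .
\end{equation}
The $z^{(k)}$ are independent Rademacher vectors shared by all rows of $\cA$. If $\widehat\ell_i\le0.3\,\theta$, the step replaces $u_i$ by $\theta/2$. The complete method is Algorithm~\ref{alg}.

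\begin{algorithm}[ht]
\caption{Approximation of $\log\det Q$ using ISLQ}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE The stored entries of $A=Q/\alpha-I\succeq0$, the bound $\kappa$, the accuracy $\eps$.
\STATE If $\tr A\le\eps$, set $\widehat F=\tr A$ and go to the last line.
\STATE Let $F_0$ be the average of $\mathcal I(A,z)$ over $400$ independent Rademacher vectors $z$.
\STATE Set $\theta=1$ and $u=(1,\dots,1)$.
\WHILE{$\theta>\eps^2F_0$}
\STATE Perform a refinement step, and then replace $\theta$ by $\theta/2$.
\ENDWHILE
\FOR{$j=1,\dots,q$}
\STATE Let $Y_j$ be the average of $\theta\,\mathcal I(\cA,z)$ over $2000q^2$ independent draws of $\cA=\cA(u,t_j,1/\theta)$ and of a Rademacher vector $z$.
\ENDFOR
\STATE Set $\widehat F=\sum_{j=1}^q\gamma_jY_j$.
\STATE \textbf{Output:} $\widehat F$, and $n\log\alpha+\widehat F$ as the estimate of $\log\det Q$.
\end{algorithmic}
\end{algorithm}

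\section{Sampling error and cost analysis of ISLQ}
\label{sec:analysis}

We first analyze a single sample. We then bound the cost of assembling the inflated matrix, the quadrature error and the error of the scores. Set
\[
v_i=J^{-1/2}A^{1/2}e_i,\qquad X=\sum_{i=1}^n(w_i-1)v_iv_i^\top ,
\]
so that $\|v_i\|^2=\ell_i$ and $\sum_iv_iv_i^\top=AJ^{-1}\preceq I$. We call a sample \emph{regular} if $\|X\|\le1/4$.

\begin{lemma}[Spectral control of a sample]\label{lem:spectral}
Let $u$ be admissible and $t\in[0,\tau]$.
\begin{enumerate}
\item[(a)] For every outcome, $I+X\succeq I/\kappa$ and $F_w=F+\tr\log(I+X)$.
\item[(b)] $\E\|X\|^q\le8^{-q}$. In particular, the sample is regular with probability at least $1-2^{-q}$.
\item[(c)] Let $\widetilde\ell_i=v_i^\top(I+X)^{-1}v_i$ and $a_i=(\sqrt{w_j}A_{ji})_{j\in S}$. Then
\[
\widetilde\ell_i=A_{ii}-a_i^\top(I+A_w)^{-1}a_i\quad(1\le i\le n),\qquad
\widetilde\ell_i=p_i\bigl[I-(I+A_w)^{-1}\bigr]_{ii}\quad(i\in S).
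\]
For a regular sample, $\frac45\ell_i\le\widetilde\ell_i\le\frac43\ell_i$ and $I+A_w\preceq2\kappa I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ have the columns $\sqrt{w_i}A^{1/2}e_i$, $i\in S$. Then $A_w=B^\top B$ and
\begin{equation}\label{eq:congr}
I+BB^\top=J^{1/2}(I+X)J^{1/2}.
\end{equation}
Hence $I+X\succeq J^{-1}$, and taking determinants proves (a).

For (b) we use the matrix Bernstein inequality \cite[Thm.~1.4]{Tropp}. If $Z_i$ are independent, centered, symmetric $n\times n$ matrices with $\|Z_i\|\le L$ and $\|\sum_i\E Z_i^2\|\le\sigma^2$, then
\[
\Pr\Bigl(\Bigl\|\sum_iZ_i\Bigr\|\ge s\Bigr)\le2n\exp\Bigl(-\frac{s^2}{2\sigma^2+2Ls/3}\Bigr).
\]
Only light indices contribute to $X$. For these, $|w_i-1|\ell_i\le\max\{1,t/u_i\}\ell_i\le\tau$ and $\E(w_i-1)^2=t/u_i$. Since $\sum_i(t/u_i)\ell_iv_iv_i^\top\preceq\tau I$, we may take $L=\sigma^2=\tau$. For $s\ge1/16$ we have $s/(1+s/3)\ge3/49$, and so $\Pr(\|X\|\ge s)\le2ne^{-16qs}$. Therefore
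\[
\E\|X\|^q\le16^{-q}+2n\int_0^\infty qs^{q-1}e^{-16qs}\,ds
=16^{-q}+\frac{2n\,q!}{(16q)^q}\le3n\,16^{-q}\le8^{-q}.
\]
Markov's inequality gives the probability bound.

For (c), equation \eqref{eq:congr} shows that $\widetilde\ell_i=e_i^\top A^{1/2}(I+BB^\top)^{-1}A^{1/2}e_i$. The two formulas follow from
\[
(I+BB^\top)^{-1}=I-B(I+A_w)^{-1}B^\top,\qquad B^\top(I+BB^\top)^{-1}B=I-(I+A_w)^{-1}.
\]
The remaining claims follow from $\frac34I\preceq I+X\preceq\frac54I$ and \eqref{eq:congr}.
\end{proof}

The second-order term of the bias is $-\frac12\E\tr X^2$. It equals $-td/2$ when $u=\ell$ and all indices are light. Making it smaller than $\eps d$ by oversampling alone would require samples with about $d/\eps$ rows. The next theorem avoids this.

\begin{theorem}[Extrapolated bias and sampling variance]\label{thm:sampling}
Let $u$ be admissible, and let $\E_t$ and $\Var_t$ refer to the sample with parameter $t\in[0,\tau]$. Then
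\begin{equation}\label{eq:bias}
\Bigl|\sum_{j=1}^q\gamma_j\,\E_{t_j}F_w-F\Bigr|\le2^{-q},
\end{equation}
and
\begin{equation}\label{eq:var}
\E_tF_w\le F,\qquad \Var_tF_w\le5td\le d .
\end{equation}
\end{theorem}

\begin{proof}
If $1+x\ge1/\kappa$, then
\[
\Bigl|\log(1+x)-\sum_{k=1}^{q-1}\frac{(-1)^{k-1}}kx^k\Bigr|=\Bigl|\int_0^x\frac{(-s)^{q-1}}{1+s}\,ds\Bigr|\le\kappa|x|^q .
\]
Apply this to the eigenvalues of $X$. By Lemma~\ref{lem:spectral}(a) and (b),
\begin{equation}\label{eq:P}
|\E_tF_w-P(t)|\le n\kappa\,8^{-q},\qquad P(t):=F+\sum_{k=1}^{q-1}\frac{(-1)^{k-1}}k\,\E_t\tr X^k .
\end{equation}

The function $\tr X^k$ is a polynomial of total degree at most $k$ in the light weights $w_i$, and its coefficients do not depend on $t$. These weights are independent, and
\[
\E_tw_i^r=p_i^{1-r}=(1+t/u_i)^{r-1}\qquad(r\ge1).
\]
Hence $P$ is a polynomial of degree less than $q$. Since $X=0$ at $t=0$, we have $P(0)=F$.

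Now $g(\varphi)=P(\tau(1-\cos\varphi)/2)$ is an even trigonometric polynomial of degree less than $q$. For integers $|k|<q$ we have $\sum_{j=0}^{2q-1}(-1)^je^{\mathrm ikj\pi/q}=0$, and thus $\sum_{j=0}^{2q-1}(-1)^jg(j\pi/q)=0$. Pairing $j$ with $2q-j$ gives
\[
P(0)=\sum_{j=1}^q\gamma_jP(t_j).
\]
By \eqref{eq:P}, the left side of \eqref{eq:bias} is at most $2qn\kappa\,8^{-q}\le2^{-q}$.

The first bound in \eqref{eq:var} follows from $\tr\log(I+X)\le\tr X$ and $\E X=0$. For the second, let $D_i$ be the change in $F_w$ when $\xi_i$ changes from $0$ to $1$. The Efron--Stein inequality gives
\[
\Var_tF_w\le\sum_{i\text{ light}}p_i(1-p_i)\,\E D_i^2 .
\]
Let $G_i=I+X-w_iv_iv_i^\top$, which is the value of $I+X$ when $\xi_i=0$. By the determinant formula for a rank-one update,
\[
0\le D_i=\log\bigl(1+v_i^\top G_i^{-1}v_i/p_i\bigr)\le\|G_i^{-1}\|\,\ell_i/p_i .
\]
We always have $\|G_i^{-1}\|\le\kappa$. For a regular sample, $\|G_i^{-1}\|\le2$, because $w_i\ell_i\le2\tau\le1/4$. Thus $\E\|G_i^{-1}\|^2\le4+\kappa^22^{-q}\le5$. Since $(1-p_i)/p_i=t/u_i$, we obtain $\Var_tF_w\le5t\sum_i\ell_i^2/u_i\le5td$.
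\end{proof}

\begin{proposition}[Assembling all samples in one pass]\label{prop:assembly}
Let $t\in(0,\tau]$ and $R=2^b$ with $b\le q$.
\begin{enumerate}
\item[(a)] Each $w(x)$ has the distribution of $w$, and the $w(x)$ are pairwise independent.
\item[(b)] Except on an event of probability at most $nR2^{-q}$, the matrix $\cA(u,t,R)$ can be assembled in $\tO(N+N')$ operations, where $N'$ is its number of stored entries.
\item[(c)] If \eqref{eq:inv} holds and $R=1/\theta$, then
\[
\E N'\le t^{-2}\bigl(15N+49\,\Delta d/\theta\bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $x\ne x'$, the pair $(h_{ik}(x),h_{ik}(x'))$ is uniform on $\{0,1\}^2$. Hence the $2n$ variables $U_i(x),U_i(x')$ are independent and uniform on $[0,1]$. This proves (a).

For (b), write $p_i=\sum_k2^{-k}c_{ik}$ in binary, using $1=0.111\ldots$ when $p_i=1$. We generate $h_{ik}$ only for $k\le q$. Except with probability $nR2^{-q}$, no $U_i(x)$ agrees with $p_i$ in all of its first $q$ digits. In that case $T_i=\{x:\xi_i(x)=1\}$ is the disjoint union, over the $k\le q$ with $c_{ik}=1$, of the sets
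\[
\{x:\ h_{il}(x)=c_{il}\text{ for }l<k,\ \ h_{ik}(x)=0\}.
\]
The entry $(i,j)\in\mathcal E$ appears exactly in the samples $x\in T_i\cap T_j$. This intersection is a disjoint union of at most $q^2$ solution sets of linear systems over $\mathbb F_2$. Each system has at most $2q$ equations and $b\le q$ unknowns. Gaussian elimination therefore lists $T_i\cap T_j$ in $\tO(1+|T_i\cap T_j|)$ operations. We do this for every $(i,j)\in\mathcal E$ and sort the resulting entries.

For (c), equation \eqref{eq:inv} gives $u_i\le7\ell_i+\theta$. Since $\ell_i,\theta\le1$, it follows that $u_iu_j\le49\ell_i\ell_j+15\theta$. Using $p_i\le u_i/t$ and $t\le1$,
\[
\E N'=\frac1\theta\Bigl(\sum_ip_i+\sum_{(i,j)\in\mathcal E,\ i\ne j}p_ip_j\Bigr)\le\frac{49\,\Delta d+15\,\theta N}{\theta t^2}.\qedhere
\]
\end{proof}

The next lemma is standard; compare \cite{UCS,CK}.

\begin{lemma}[Quadrature and solves]\label{lem:quad}
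Let $H$ have $N'$ stored entries, including its diagonal, and let $I\preceq I+H\preceq2\kappa I$. In $\mathcal O(q\sqrt\kappa\,N')$ operations one can compute $\mathcal I(H,z)$ with
\[
|\mathcal I(H,z)-z^\top\log(I+H)z|\le2^{-q}\|z\|^2,
\]
and one can compute $(I+H)^{-1}z$ with error at most $2^{-q}\|z\|$.
\end{lemma}

\begin{proof}
Let $\beta=(\sqrt{2\kappa}-1)/(\sqrt{2\kappa}+1)$, and parametrize $[1,2\kappa]$ by $x=(1+\beta^2+2\beta\cos\varphi)/(1-\beta)^2$. The Chebyshev expansions are
\[
\log x=-2\log(1-\beta)-2\sum_{k\ge1}\frac{(-\beta)^k}k\cos k\varphi,\qquad
\frac1x=\frac1{\sqrt{2\kappa}}\Bigl(1+2\sum_{k\ge1}(-\beta)^k\cos k\varphi\Bigr).
\]
Truncation at degree $m$ has error at most $2\beta^{m+1}/(1-\beta)$, which is below $2^{-q}/3$ for some $m=\mathcal O(q\sqrt\kappa)$. The second series gives the solve. The $m$-point Gauss rule is exact in degree $2m-1$, has nodes in $[1,2\kappa]$, and has positive weights with sum $\|z\|^2$. Its error is thus at most $2\|z\|^2$ times the truncation error. The rule can be evaluated by applying the first truncated series to the Lanczos tridiagonal matrix, whose order is at most $N'$.
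\end{proof}

\begin{lemma}[Refinement of the scores]\label{lem:refine}
Suppose that \eqref{eq:inv} holds for some $\theta=2^{-b}\ge\eps^3/8$. Except with negligible probability, a refinement step produces a vector $u$ that satisfies \eqref{eq:inv} for $\theta/2$.
\end{lemma}

\begin{proof}
At $t=\tau$ we have $p_i\ge\min\{1,u_i/(2\tau)\}\ge\theta$. The number of copies of $i$ in one inflated matrix therefore has mean $\mu\ge1$. By pairwise independence its variance is at most $\mu$, so it is positive with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. Except with probability $n2^{-q}$, every index has a copy in one of the $q$ matrices. Except with negligible probability, all these matrices are assembled correctly and all their samples are regular.

Fix such matrices, and let $M=I-(I+\cA)^{-1}$. Then
\[
z_a(Mz)_a-M_{aa}=\sum_{a'\ne a}M_{aa'}z_az_{a'}
\]
is a sum of independent signs, and its squared coefficients add up to at most $1$. By Hoeffding's inequality, an average of $K$ such terms exceeds $\tau/20$ in absolute value with probability at most $2e^{-K\tau^2/800}\le2e^{-q}$. The inexact solves add at most $2^{-q}\sqrt{n/\theta}\le\tau/20$.

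For an index with $u_i=\theta$ we have $p_i\le\theta/\tau$. Lemma~\ref{lem:spectral}(c) and a union bound now give, for all such indices,
\[
\tfrac45\ell_i-\tfrac1{10}\theta\le\widehat\ell_i\le\tfrac43\ell_i+\tfrac1{10}\theta .
\]
If $\widehat\ell_i\le0.3\,\theta$, then $\ell_i\le\theta/2$, and the new value $u_i=\theta/2$ satisfies \eqref{eq:inv} for $\theta/2$. Otherwise $\ell_i\ge0.15\,\theta$, and the retained value satisfies $u_i=\theta\le7\ell_i$. Indices with $u_i>\theta$ already satisfy $u_i\le7\ell_i$ and are not changed.
\end{proof}

\begin{theorem}[Accuracy and cost of ISLQ]\label{thm:main}
Let $0\preceq A\preceq(\kappa-1)I$ be given by its $N$ stored entries, with $\kappa\ge2$ known, and let $0<\eps\le1/2$. With probability at least $3/4$, Algorithm~\ref{alg} returns $\widehat F$ with
\[
|\widehat F-\log\det(I+A)|\le\eps\log\det(I+A)
\]
after
\begin{equation}\label{eq:cost}
\tO\bigl(\sqrt\kappa\,(N+\Delta/\eps^2)\bigr)\le\tO\bigl(\sqrt\kappa\,(N+\eps^{-4})\bigr)
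\end{equation}
exact arithmetic operations. The probability can be raised to $1-\delta$ at the price of a factor $\mathcal O(\log(2/\delta))$.
\end{theorem}

\begin{proof}
If $\tr A\le\eps$, then $(1-\eps/2)\tr A\le F\le\tr A$ and the output is correct. Otherwise $F\ge\log(1+\tr A)\ge\eps/2$.

\emph{The threshold.} For a Rademacher vector $z$ and a symmetric matrix $H$, the form $z^\top Hz$ has mean $\tr H$ and variance at most $2\|H\|_F^2$. Since $\log J\succeq0$, the average of $400$ exact forms has variance at most $F^2/200$. It lies within $F/3$ of $F$ with probability at least $0.95$. The quadrature error is at most $n2^{-q}\le F/6$. We may therefore assume that $F/2\le F_0\le2F$.

The final threshold $\theta_*$ then satisfies $\theta_*\le2\eps^2F$. Moreover, either $\theta_*=1$ or
\begin{equation}\label{eq:theta}
\theta_*\ge\eps^2F/4\ge\max\{\eps^2d/4,\ \eps^3/8\}.
\end{equation}
In particular, there are at most $q$ refinement steps. Condition \eqref{eq:inv} holds initially. By Lemma~\ref{lem:refine}, it holds throughout, except with negligible probability.

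\emph{The error.} Condition on the final $u$, and write $\theta=\theta_*$. Consider the ideal variable
\[
Y=\theta\,z^\top\log(I+\cA)z,\qquad \cA=\cA(u,t_j,1/\theta).
\]
Its mean given $\cA$ is $\theta\sum_xF_{w(x)}$, so $\E Y=\E_{t_j}F_w$. Every weight satisfies $w_i\le2/\theta$. Hence, for every outcome,
\[
\|\log(I+A_w)\|_F^2\le\log(1+2\kappa/\theta)\,F_w\le qF_w .
\]
The law of total variance, pairwise independence, \eqref{eq:var} and \eqref{eq:dF} give
\[
\Var Y\le\theta\Var_{t_j}F_w+2\theta q\,\E_{t_j}F_w\le3q\theta F\le6q\eps^2F^2 .
\]
Since $\sum_j\gamma_j^2\le4q$, the ideal version of $\widehat F$ has variance at most $24\eps^2F^2/2000$. It lies within $\eps F/2$ of its mean with probability at least $0.95$. By \eqref{eq:bias}, this mean lies within $2^{-q}$ of $F$.

The final stage uses $\mathcal O(q^3/\theta)$ samples. Except with negligible probability, all of them are assembled correctly and are regular. Lemma~\ref{lem:quad} then applies with $\|z\|^2\le n/\theta$, and $\widehat F$ differs from its ideal version by at most $2qn2^{-q}$. Since $(1+2qn)2^{-q}\le\eps^2/4\le\eps F/2$, the total error is at most $\eps F$.

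\emph{The cost.} The algorithm draws $\mathcal O(q^3)$ inflated matrices, all with $t\ge\tau/q^2$ and $\theta\ge\theta_*$. If $\theta_*=1$, each has at most $N$ stored entries. Otherwise, as long as \eqref{eq:inv} holds, Proposition~\ref{prop:assembly}(c) and \eqref{eq:theta} bound the conditional expected size of each by $\tO(N+\Delta/\eps^2)$. By Markov's inequality, the total size of the matrices drawn while \eqref{eq:inv} holds is $\tO(N+\Delta/\eps^2)$ with probability at least $0.95$. Each matrix is assembled once and is used in $\tO(1)$ quadratures or solves. This gives the first bound in \eqref{eq:cost}. The second follows from \eqref{eq:Delta}, since $\Delta/\eps^2\le2\sqrt N/\eps^2\le N+\eps^{-4}$.

The failure probabilities add up to $0.15$ plus a negligible amount, which is less than $1/4$. To amplify, run $k=\mathcal O(\log(2/\delta))$ independent copies in lockstep, with $k$ divisible by $3$, and return the median of the first $2k/3$ outputs. With probability at least $1-\delta$, at least $0.7k$ copies are both fast and accurate. Then the procedure stops in time, and fewer than half of the outputs used are inaccurate.
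\end{proof}

\begin{corollary}[Diagonally dominant matrices]\label{cor:sdd}
If, in addition, $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$, then the guarantee of Theorem~\ref{thm:main} can be achieved in $\tO(N+\Delta/\eps^2)$ operations.
\end{corollary}

\begin{proof}
Only Lemma~\ref{lem:quad} has to be replaced. With $W=\operatorname{diag}(w_i)_{i\in S}$ and $s\ge1$,
\[
A_w+sI=W^{1/2}(A_{SS}+sW^{-1})W^{1/2},
\]
and the middle factor is symmetric and diagonally dominant. Such a system with $N'$ entries can be solved to relative energy-norm error $\eta$, with failure probability at most $\eta$, in $N'\operatorname{polylog}(N'/\eta)$ operations \cite{ST}. The energy-norm error is unchanged by the diagonal scaling. Hence $s(\cA+sI)^{-1}z$ can be computed with error at most $\eta\|z\|$ at this cost. For the logarithm, use
\[
\log(1+x)=\int_0^\infty\frac{x}{x+e^\sigma}\,d\sigma .
\]
For $x\le2\kappa$, cutting the integral at $\sigma=\mathcal O(q)$ causes an error below $4^{-q}$. The integrand is analytic and bounded by $1$ for $|\operatorname{Im}\sigma|\le\pi/2$. A Gauss--Legendre rule with $\mathcal O(q)$ nodes on each unit interval therefore has total error below $4^{-q}$. Thus $\mathcal O(q^2)$ solves with $\eta=4^{-q}$ give the accuracy of Lemma~\ref{lem:quad}.
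\end{proof}

\begin{corollary}[Other spectral sums]\label{cor:sums}
Under the assumptions of Theorem~\ref{thm:main}, let $d(s)=\tr\bigl(A(A+sI)^{-1}\bigr)$. With probability at least $3/4$, $\tO(\sqrt\kappa\,(N+\Delta_*/\eps^2))$ operations produce an explicit function $\widehat d$ such that
\[
|\widehat d(s)-d(s)|\le\eps\,d(s)\qquad\text{for all }s\ge1 .
\]
Consequently, $\int\widehat d\,d\mu$ approximates $\tr f(A)$ to relative error $\eps$, simultaneously for all finite functions $f(x)=\int_{[1,\infty)}\frac{x}{x+s}\,d\mu(s)$ with $\mu\ge0$.
\end{corollary}

\begin{proof}
For $s\ge\kappa/\eps$, take $\widehat d(s)=\tr(A)/s$. For the remaining $s$, put $G(\sigma)=\log\det(I+e^{-\sigma}A)$, so that $d(e^\sigma)=-G'(\sigma)$. Cover $[0,\log(\kappa/\eps)]$ by $\mathcal O(q)$ unit intervals in $[0,\infty)$, and consider one with midpoint $\sigma_0$.

On the disc $|\zeta|\le3/2$, the real part of $e^{-\zeta}$ is bounded below by a positive constant. Hence $|\log(1+xe^{-\zeta})|=\mathcal O(\log(1+x))$ for $x\ge0$, and $|G(\sigma_0+\zeta)|=\mathcal O(G(\sigma_0))$. The Taylor polynomial of degree $k-1$ at $\sigma_0$ therefore approximates $G$ on the interval within $\mathcal O(2^{-k})G(\sigma_0)$, and the same holds for the derivatives.

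Estimate $G$ to relative error $\eps'$ at $k$ Chebyshev points of the interval, and interpolate. The Lebesgue constant is $\mathcal O(k)$. By Markov's inequality for polynomials, the derivative of the interpolant lies within $\mathcal O(k^3(\eps'+2^{-k}))G(\sigma_0)$ of $G'$. By \eqref{eq:dF}, $G(\sigma_0)=\mathcal O(q)\,d(e^\sigma)$ throughout the interval. It thus suffices to take $k=q$ and $\eps'=c\,\eps/q^4$ with a small constant $c$. This requires $\tO(1)$ amplified calls to Theorem~\ref{thm:main}. For each matrix $e^{-\sigma}A$ involved, the effective row length is at most $\Delta_*$.
\end{proof}

\begin{remark}
With $r$ probes, plain SLQ has relative standard deviation at most $\sqrt{2\log\kappa/(rF)}$. When $F$ is of order $n$, this is already $\tO(1/\sqrt{nr})$, and ISLQ offers no gain. For a general spectrum, the guarantees of SLQ and DSLQ are of order $1/\sqrt r$ and $1/r$. If every row has $\mathcal O(N/n)$ entries, Theorem~\ref{thm:main} gives error $1/\sqrt{nr}$ for \emph{every} spectrum, at the cost of $\tO(r)$ Lanczos runs.
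\end{remark}

\section{Matrices given by an entry oracle}
\label{sec:oracle}

A kernel matrix is usually dense and is evaluated on demand, so that a single matrix-vector product takes $n^2$ evaluations. In this section an algorithm may request any entry of a PSD matrix $A$, and we count the requests. We take $\kappa=2+\tr A$, which enters the bounds only through $q$.

\subsection{Upper bound}

\begin{theorem}[Entry complexity]\label{thm:oracle}
Let $A$ be PSD and $0<\eps\le1/2$. With probability at least $3/4$, one can estimate $\log\det(I+A)$ to relative error $\eps$ using
\[
\tO\bigl((1+d)(n+\eps^{-2})\bigr)\text{ entries}\qquad\text{and}\qquad\tO\bigl((1+d)^2(n+\eps^{-2})\bigr)\text{ operations}.
\]
If $\|A\|$ is known to be bounded by a constant, the diagonal and $\tO((1+d)(d+\eps^{-2}))$ further entries suffice.
\end{theorem}

\begin{proof}
Read the diagonal and discard the indices with $A_{ii}=0$, whose rows vanish. As before, we may assume that $\tr A>\eps$. Then $F\ge\eps/2$, and $d\ge\eps/(2q)$ by \eqref{eq:dF}.

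We first find $u$ with $\ell_i\le u_i\le4\ell_i$ by gradually lowering the regularization, as in \cite{RCCR}. Consider the matrices $2^{-j}A$ for $j=\lceil\log_2\kappa\rceil,\dots,0$. The first has norm at most $1$, so its diagonal lies between its scores and twice its scores. Suppose that we have a suitable $u$ for $2^{-j}A$. Draw one sample of this matrix with $t=\tau$, and compute all $\widetilde\ell_i$ by the first formula of Lemma~\ref{lem:spectral}(c). Doubling a PSD matrix multiplies each score by a factor in $[1,2]$. If the sample is regular, $\frac52\widetilde\ell$ is therefore suitable for $2^{-j+1}A$. This step reads $n|S|$ entries and takes $\tO(n(1+|S|)^2)$ operations, and $\E|S|\le4d/\tau$.

Now let $D=\sum_iu_i\in[d,4d]$, and let $R\ge1$ be the least power of two with $R\ge2000q/(\eps^2D)$. At each node $t_j$, draw $R$ pairwise independent samples. Their index sets are listed by Proposition~\ref{prop:assembly}(b), applied to the diagonal pattern. Read each sample, compute $F_w$ by Cholesky factorization, average at each node, and combine the averages with the weights $\gamma_j$. By Theorem~\ref{thm:sampling}, the bias is at most $2^{-q}\le\eps F/2$, and the variance is at most $4qd/R\le\eps^2F^2/125$. The error is thus at most $\eps F$ with probability at least $0.95$.

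Each $|S|$ is a sum of independent Bernoulli variables with mean $\mu=\tO(d)$. Hence $\E|S|^2\le\mu(1+\mu)$ and $\E|S|^3=\mathcal O(\mu(1+\mu)^2)$. Since $Rd=\tO(d+\eps^{-2})$ and $d\le n$, Markov's inequality gives the stated costs.

If $\|A\|=\mathcal O(1)$, then $\ell_i\le A_{ii}\le\mathcal O(\ell_i)$. We skip the first stage, take $u_i=A_{ii}$, and enlarge $R$ by a constant factor.
\end{proof}

\subsection{Lower bounds}

The hard instances hide a clustering of the indices. Similar instances were used for kernel ridge regression by Fern\'andez, Woodruff and Yasuda \cite{FWY}.

\begin{theorem}[Entries that must be read]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\ge C$ and $n\ge Ck\log k$. Suppose that a randomized adaptive algorithm is given the diagonal, reads at most $T$ other entries, and estimates $\log\det(I+A)$ to relative error $\eps$ with probability at least $3/4$.
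\begin{enumerate}
\item[(a)] If it does so for all $n\times n$ PSD matrices with $\|A\|\le9$ and $d\le4k$, and if $n^{-1/2}\le\eps\le1/C$, then $T=\Omega(k/\eps^2)$.
\item[(b)] If it does so for all $n\times n$ PSD matrices with unit diagonal and $d\le4k$, and if $\eps\le1/(\sqrt k\log n)$, then $T=\Omega(nk)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n_0=n-k$. Take $\rho=1/4$ in case (a) and $\rho=k/n_0$ in case (b). Set
\[
\lambda=\frac k{\rho n_0},\qquad \eta=C_1\max\bigl\{\sqrt{\lambda/k},\ \eps\log(1/\rho)\bigr\},
\]
with a large constant $C_1$. Then $\eta=\Theta(\eps)$ in case (a), and $\eta=C_1/\sqrt k$ in case (b). For $C$ large enough, $\lambda\le1$, $\eta\le1$ and $\rho\le1/4$. We use the algorithm to test whether independent bits have mean $\rho$ or $(1+\eta)\rho$.

\emph{The matrix.} There are $k$ anchors, with labels $1,\dots,k$, and $n_0$ leaves. Each leaf $i$ has an independent uniform label $h(i)\in\{1,\dots,k\}$ and carries one of the bits, $\sigma_i$. Let $f_1,\dots,f_k,g_1,\dots,g_{n_0}$ be orthonormal vectors. Anchor $a$ receives the vector $f_a$. Leaf $i$ receives $\sqrt\lambda f_{h(i)}$ if $\sigma_i=0$, and $\sqrt\lambda g_i$ if $\sigma_i=1$. Let $A$ be the Gram matrix of these $n$ vectors. Its diagonal does not depend on the labels or the bits, and in case (b) all its diagonal entries equal $1$.

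Let $Z=\sum_i\sigma_i$, and let $L_a$ count the leaves with label $a$ and bit $0$. The nonzero eigenvalues of $A$ are the numbers $1+\lambda L_a$, together with $Z$ copies of $\lambda$. Thus
\[
F=\sum_{a=1}^k\log(2+\lambda L_a)+Z\log(1+\lambda),\qquad d\le k+\lambda Z .
\]
Under either hypothesis, $\lambda Z$ has mean at most $2k$ and variance at most $2k\lambda$. So $d\le4k$ except with probability $2\lambda/k\le2/C_1^2$. Except with probability $ke^{-n_0/(3k)}$, no label has more than $2n_0/k$ leaves, and then $\|A\|\le9$ in case (a). Hence $A$ lies in the required class with probability at least $0.98$.

\emph{The estimate decides the test.} Condition on the labels. Changing one bit from $0$ to $1$ increases $F$ by at most $\lambda$, and by at least $\log(1+\lambda)-\lambda/2\ge\lambda/6$. Let $\mu_0$ and $\mu_1$ be the conditional means of $F$ under the two hypotheses. A monotone coupling, the concavity of the logarithm and the Efron--Stein inequality give, respectively,
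\[
\mu_1-\mu_0\ge\frac{k\eta}6,\qquad \mu_1\le k\log(2+1/\rho)+2k\le3k\log(1/\rho),\qquad \Var F\le2k\lambda .
\]
For large $C_1$, with probability at least $0.98$, $F$ lies within $k\eta/30$ of its conditional mean, and in that case also $\eps F\le k\eta/30$. Comparing an accurate estimate with $(\mu_0+\mu_1)/2$ then identifies the hypothesis. The tester draws the labels itself, so it knows this threshold.

\emph{Few bits are inspected.} Call an off-diagonal request $(i,j)$ a \emph{match} if $i$ and $j$ have the same label. Any other off-diagonal entry is zero, whatever the bits are. The tester therefore needs the bit of a leaf only once that leaf takes part in a match.

Call a leaf \emph{fresh} if it has taken part in no match and in fewer than $k/2$ requests. Condition on the bits, the coins of the algorithm, the outcomes of the earlier label comparisons and the labels of all other indices. The label of a fresh leaf is then uniform among the labels not carried by its earlier partners, and there are more than $k/2$ of these. So a request involving a fresh leaf is a match with probability at most $2/k$. The expected number of leaves matched while fresh is at most $4T/k$. At most $4T/k$ leaves take part in $k/2$ or more requests. The expected number of inspected bits is therefore at most $8T/k$, and the number exceeds $160T/k$ with probability at most $0.05$.

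We have obtained a test that uses at most $160T/k$ independent bits and is correct with probability at least $0.65$ under each hypothesis. The Kullback--Leibler divergence per bit is at most $\rho\eta^2/(1-\rho)\le2\rho\eta^2$. Pinsker's inequality gives $T=\Omega(k/(\rho\eta^2))$. This is $\Omega(k/\eps^2)$ in case (a) and $\Omega(nk)$ in case (b).
\end{proof}

\begin{remark}
Consider matrices of effective dimension at most $d$, where $d\ge1$. Part (b) shows that the entry count of Theorem~\ref{thm:oracle} is optimal up to logarithmic factors for $n^{-1/2}\le\eps\le1/(\sqrt d\log n)$. (For bounded $d$, detecting a single nonzero diagonal entry already takes $\Omega(n)$ requests.) Throughout this range, the complexity is $nd$ up to such factors. Part (a) shows that, within its range and for $d\le\eps^{-2}$, the $\tO(d/\eps^2)$ entries read by the extrapolated estimator are necessary even when the scores are known up to a constant factor.
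\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have presented ISLQ, which estimates the log-determinant of a sparse matrix $J$ with $I\preceq J\preceq\kappa I$ to relative error $\eps$ in $\tO(\sqrt\kappa\,(N+\Delta/\eps^2))$ operations. Extrapolation removes the bias of small principal submatrices, affine hashing assembles all of them in one pass, and their direct sum can be handled with few probes. The same estimator reads an optimal number of entries, up to logarithmic factors, in the ranges described in Section~\ref{sec:oracle}.

These results are asymptotic and assume exact arithmetic and access to the entries. The constants and logarithmic factors are large, and we make no claim about practical running times. Our lower bounds count entries, so they do not decide whether the term $\Delta/\eps^2$ is necessary once it exceeds $N$. Nor do they decide whether the factor $\sqrt\kappa$ can be removed for general sparse matrices.

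\end{document}
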